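\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MA}{\mathrm{MA}}

\title{Single machine scheduling with job-dependent machine deterioration:\\
a short NP-hardness proof for partial maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the scheduling problem in which every job lowers the maintenance level of a single machine, and maintenance activities of freely chosen durations must keep that level non-negative.
Luo, Xu, Tong and Lin proved that minimizing the total completion time is NP-hard.
We give a short, self-contained proof of their theorem by a reduction from \textsc{Partition}.
On the constructed instances, the objective is a constant plus a sum of distances from one point, and the triangle inequality identifies the schedules that meet the threshold.
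No job swapping argument or case analysis is needed.
\end{abstract}

\section{Introduction}

A machine that wears as it works has to be stopped for maintenance, and each stop delays all the jobs still waiting.
Lee and Liman~\cite{LL92} studied the total completion time when the maintenance period is fixed in advance; models of this kind are surveyed by Ma \emph{et al.}~\cite{MCZ10}.
Qi \emph{et al.}~\cite{QCT99} let the scheduler decide when to maintain the machine.
In the model of Bock \emph{et al.}~\cite{BBH12}, which is the subject of this paper, each job also causes its own amount of wear.

\subsection{Problem definition}

There are $N$ jobs $J_1,\ldots,J_N$, all available at time zero.
The job $J_j$ occupies the machine for an uninterrupted \emph{processing time} $p_j\ge 0$, and it lowers the \emph{maintenance level} by its \emph{deterioration} $\delta_j\ge 0$.
The level starts at $\ML_0$ and must always lie between $0$ and a given maximum $\ML^{\max}$.
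While no job is running, a \emph{maintenance activity} ($\MA$) may raise the level at unit speed.

Under \emph{partial maintenance} an $\MA$ may stop at any level, whereas under \emph{full maintenance} it must continue up to $\ML^{\max}$.
The objective is to minimize the sum of the job completion times $C_j$.
The two problems are written $(1|p\MA|\sum_j C_j)$ and $(1|f\MA|\sum_j C_j)$, respectively, and we treat only the first.

\subsection{Prior work and our contribution}

Bock \emph{et al.}~\cite{BBH12} established the NP-hardness of the full maintenance problem and solved special cases of the partial maintenance problem.
Luo \emph{et al.}~\cite{LXTL16} then showed, as their main theorem, that $(1|p\MA|\sum_j C_j)$ is NP-hard.
(They also gave a $2$-approximation algorithm, which we do not revisit.)
From a \textsc{Partition} instance with $n$ numbers they build $2n+3$ jobs, one of which is a long job with zero deterioration.
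They derive ordering rules for optimal schedules, confine the long job to three configurations, and follow the objective through a sequence of job swaps in each configuration.

Recently, Kumar \emph{et al.}~\cite[Theorem~T13]{KNPG26} obtained the same theorem in the language of battery recharging.
According to their summary~\cite[Section~1.2]{KNPG26}, on which our comparison relies, they also reduce from \textsc{Partition} with $2n+3$ jobs, and they verify the reduction by an exact cost identity.

We give a reduction with $2n$ jobs, all defined by the same formula.
Its basis is a one-line observation (Lemma~\ref{lem:abs}): if $2p_j+\delta_j$ is the same for \emph{all} jobs, then every job order has total completion time equal to a constant plus $\sum_k|A_k-d|$.
Here $2A_k$ is the deterioration caused by the first $k$ jobs, and $2d=\ML_0$.
Pairing the terms of this sum and applying the triangle inequality completes the proof.
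There is no special job to locate, no ordering rule to establish, and no need to determine where the first $\MA$ occurs.

Several ingredients come from earlier work.
Lemma~\ref{lem:order} is due to Bock \emph{et al.}~\cite{BBH12}.
In the instance of Luo \emph{et al.}~\cite{LXTL16}, the quantity $2p_j+\delta_j$ is already constant on all jobs except the long one.
The sum $\sum_k|A_k-d|$ is the classical total deviation from a common due date.
The V-shaped job orders for this objective go back to Kanet~\cite{Kan81}, and its NP-hardness for a small due date was proved by Hall \emph{et al.}~\cite{HKS91} and by Hoogeveen and van de Velde~\cite{HV91}.
From that literature we borrow the encoding of a partition as a choice of one item from each of $n$ pairs, which is the \textsc{Even-Odd Partition} device of Garey \emph{et al.}~\cite{GTW88}.
Our contribution is the link between partial maintenance and the common due date objective, and the short proof it yields.
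The only result we use without proof is the NP-completeness of \textsc{Partition}.

Section~2 derives the formula for the objective, Section~3 gives the reduction, and Section~4 concludes.

\section{Preliminaries}

We assume that $\delta_j\le\ML^{\max}$ for every $j$, since otherwise no schedule is feasible.
For a job order $\pi=(\pi_1,\ldots,\pi_N)$, let $F(\pi)$ be the least total completion time of a feasible schedule with that order.

\begin{lemma}[\cite{BBH12}]\label{lem:order}
For every job order $\pi$,
\begin{equation}\label{eq:order}
F(\pi)=\sum_{k=1}^{N}\Bigg(\sum_{j=1}^{k}p_{\pi_j}
+\max\bigg\{0,\ \sum_{j=1}^{k}\delta_{\pi_j}-\ML_0\bigg\}\Bigg).
\end{equation}
\end{lemma}

\begin{proof}
The level is non-negative after the $k$-th job, so the total maintenance time before that job is at least the maximum in Eq.~\eqref{eq:order}.
To attain this bound for all $k$ at once, perform an $\MA$ only when the level is below the deterioration of the next job, and raise the level exactly to that deterioration.
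After the $k$-th job, either no $\MA$ has taken place or the level is zero.
The maintenance time so far is then $0$ or $\sum_{j=1}^k\delta_{\pi_j}-\ML_0$, respectively.
\end{proof}

The following lemma replaces the maximum by an absolute value.

\begin{lemma}\label{lem:abs}
Suppose that $\ML_0=2d$, and that for some number $M$ every job $J_j$ has a \emph{size} $a_j$ such that $p_j=M-a_j$ and $\delta_j=2a_j$.
Given a job order $\pi$, let $A_k$ be the total size of its first $k$ jobs, with $A_0=0$. Then
\[
F(\pi)=\sum_{k=0}^{N}(kM-d)+\sum_{k=0}^{N}|A_k-d|.
\]
\end{lemma}

\begin{proof}
Since $2\max\{0,z\}=z+|z|$, the $k$-th summand in Eq.~\eqref{eq:order} is
\[
kM-A_k+2\max\{0,A_k-d\}=kM-d+|A_k-d|.
\]
This expression vanishes for $k=0$, so the summation may start there.
\end{proof}

\section{NP-hardness of the problem $(1|p\MA|\sum_j C_j)$}

We start from the following NP-complete problem~\cite{GJ79}.
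\begin{quote}
\textsc{Partition}:

\textsc{Instance}: Positive integers $x_1,\ldots,x_n$ with an even sum $2B$.

\textsc{Query}: Does some $T\subseteq\{1,\ldots,n\}$ satisfy $\sum_{i\in T}x_i=B$?
\end{quote}
We may assume that $n\ge2$, so that $x_i<2B$ for every $i$.

For each $i=1,\ldots,n$, create two jobs of sizes $2iB$ and $2iB+x_i$, and call them \emph{pair~$i$}.
Both jobs of a pair are strictly smaller than all jobs of the later pairs.
Let $S_i$ be the total size of the pairs $1,\ldots,i$, that is, of the $2i$ smallest jobs. Put
\[
M=2(n+1)B,\qquad d=n(n+1)B+B,\qquad Q_0=\sum_{k=0}^{2n}(kM-d).
\]
The scheduling instance $I$ has the following data.
\begin{center}
\begin{tabular}{rl}
Number of jobs: & $N=2n$;\\
Processing time of the job of size $a$: & $M-a$;\\
Deterioration of the job of size $a$: & $2a$;\\
Maintenance levels: & $\ML_0=\ML^{\max}=2d$;\\
Threshold: & $Q=Q_0+\sum_{i=1}^n S_i$.
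\end{tabular}
\end{center}
These integers are computable in polynomial time.
Every size $a$ satisfies $0<a<M\le d$, so the job data are positive and no deterioration exceeds $\ML^{\max}$.

Apply Lemma~\ref{lem:abs}, and group the term $k=n-i$ with the term $k=n+i$.
For every job order $\pi$ this gives
\begin{equation}\label{eq:paired}
F(\pi)=Q_0+|A_n-d|+\sum_{i=1}^{n}\Big(|A_{n-i}-d|+|A_{n+i}-d|\Big).
\end{equation}
Note that $A_{n+i}-A_{n-i}$ is the total size of the \emph{middle $2i$ jobs}, namely those in the positions $n-i+1,\ldots,n+i$.
We now show that the \textsc{Partition} instance has a solution if and only if $F(\pi)\le Q$ for some $\pi$.

\subsection{Proof of ``only if''}

\begin{theorem}\label{thm:onlyif}
If $\sum_{i\in T}x_i=B$ for some $T\subseteq\{1,\ldots,n\}$, then $I$ has a job order $\pi$ with $F(\pi)=Q$.
\end{theorem}

\begin{proof}
Place pair $i$ in the positions $n-i+1$ and $n+i$, with its larger job first exactly when $i\in T$. Then
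\[
A_n=\sum_{i=1}^n 2iB+\sum_{i\in T}x_i=d.
\]
Hence $A_{n-i}\le d\le A_{n+i}$ for every $i$.
The middle $2i$ jobs are the pairs $1,\ldots,i$, so
\[
|A_{n-i}-d|+|A_{n+i}-d|=A_{n+i}-A_{n-i}=S_i.
\]
Eq.~\eqref{eq:paired} now gives $F(\pi)=Q$.
\end{proof}

\subsection{Proof of ``if''}

\begin{theorem}\label{thm:if}
If $I$ has a job order $\pi$ with $F(\pi)\le Q$, then $\sum_{i\in T}x_i=B$ for some $T\subseteq\{1,\ldots,n\}$.
\end{theorem}

\begin{proof}
Any $2i$ jobs have total size at least $S_i$.
Together with the triangle inequality, this yields
\begin{equation}\label{eq:triangle}
|A_{n-i}-d|+|A_{n+i}-d|\ \ge\ A_{n+i}-A_{n-i}\ \ge\ S_i
\qquad(i=1,\ldots,n).
\end{equation}
By Eq.~\eqref{eq:paired}, the hypothesis $F(\pi)\le Q$ therefore forces $A_n=d$ and equality throughout Eq.~\eqref{eq:triangle}.

The $2i$ smallest jobs are strictly smaller than all the others, so no other set of $2i$ jobs has total size $S_i$.
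Thus, for every $i$, the middle $2i$ jobs are the pairs $1,\ldots,i$.
It follows that pair $i$ occupies the positions $n-i+1$ and $n+i$, and so exactly one of its jobs is among the first $n$.
Let $T$ be the set of indices $i$ for which this job is the larger of the two. Then
\[
n(n+1)B+\sum_{i\in T}x_i=A_n=d=n(n+1)B+B,
\]
and hence $\sum_{i\in T}x_i=B$.
\end{proof}

Theorems~\ref{thm:onlyif} and~\ref{thm:if} establish the theorem of Luo \emph{et al.}, with some additional restrictions that can be read off the instance $I$.

\begin{theorem}\label{thm:main}
The problem $(1|p\MA|\sum_j C_j)$ is NP-hard.
This holds even when all $p_j$ and $\delta_j$ are positive integers, $2p_j+\delta_j$ is the same for all jobs, and $\ML_0=\ML^{\max}$.
\end{theorem}

\section{Concluding remarks}

The proof shows why the freedom to choose maintenance durations does not make the problem easy.
In the constructed instance, one more unit of size among the first $k$ jobs saves one unit of processing time.
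Once the initial level is used up, that unit also costs two units of maintenance time.
Each prefix therefore pays equally for falling short of $d$ and for exceeding it, and the threshold can be met only if the first $n$ jobs use up the initial level exactly.

Like the reduction of~\cite{LXTL16}, ours gives NP-hardness in the ordinary sense.
It does not give strong NP-hardness or rule out an approximation scheme.
It is natural to ask whether algorithms for common due date scheduling can be adapted to partial maintenance when $2p_j+\delta_j$ is not constant.

\end{document}
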